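# The Modified Optimal Velocity Model with a Steep Velocity Function: Chaos behind a Slow Leader, and Wave Merging in the Small-Delay Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reaction delay can destabilize the uniform flow of the Modified Optimal Velocity Model (MOVM), and the resulting congestion is usually described by a limit cycle. We prove that it can be chaotic. We consider identical vehicles, with sensitivity $a$ and delay $\tau$, behind a leader of constant speed. For every $0<a\tau\le 1/e$, every platoon with at least two followers has positive topological entropy, provided that the leader's speed is close enough to zero or to the maximal speed and the optimal velocity function is steep enough. In the chaotic solutions no vehicle reverses, and none collides if the safety distance is large enough.

Next, in a joint limit of small delay, slow leader and steep velocity function, we reduce a platoon of any fixed length, started from generic positions of rest, to an explicit recursion for its stopping points. Near this limit, every follower after the first generates entropy of its own. For the recursion itself, chaos is typical and forces stop-and-go waves to merge: for almost every initial configuration, the mean distance between stops of the $i$th vehicle is at least $\sqrt{i/(1+3\ln i)}$ times that of the first. The proofs use no numerical computation.

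## I. Introduction

Car-following models are used both to explain congestion among human drivers and to design longitudinal controllers for automated vehicles. In either use, a vehicle acts on information that is slightly out of date. It is therefore important to know which motions a reaction delay can produce in an otherwise undisturbed platoon.

Kamath, Jagannathan and Raina [1] studied this question for the Modified Optimal Velocity Model (MOVM), which describes a platoon following a leader on an open road. They found the critical delay, showed that uniform flow is lost through a Hopf bifurcation, and proposed the emerging limit cycle as an explanation of phantom jams. Their analysis is local, and concerns one critical pair of vehicles at a time. In a platoon of similar vehicles, however, all pairs become unstable together, and each oscillating vehicle drives another oscillator behind it. Does the congestion wave remain periodic as it travels back?

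In this paper, we show that it need not, and we identify a mechanism. Consider a queue behind a slow leader, with drivers who respond sharply once their headway exceeds a safety distance. The first follower advances in hops of almost equal length. The second follower sets off when one of these hops opens its gap. Because of the delay it overshoots, and the size of the overshoot determines when it next sets off. This feedback amplifies small differences. It also makes the vehicle sit out some of its predecessor's hops, so that fewer and longer waves are passed on.

For human-driven traffic, this means that irregular stop-and-go motion does not require noise or differences between drivers. For automated vehicles, it means that a sharp spacing response can produce chaos however small the delay is, so the motion beyond the stability boundary cannot always be summarized by an amplitude and a frequency.

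### A. Related work on car-following models

The optimal velocity model was introduced by Bando *et al.* [2]. Its delayed version appears in [3], and the importance of the delay was stressed by Davis [4]. Hopf bifurcations on a ring road were analyzed in [5], [6], and solutions with several jams were studied numerically in [7].

Steep optimal velocity functions are a standard setting for exact results far from bifurcation. Sugiyama and Yamada [8] and Nakanishi *et al.* [9] solved models with step and piecewise linear functions. Recently, Ikeda and Miyaji [10] constructed heteroclinic, homoclinic and periodic traveling waves for sufficiently steep smooth functions. These works have no reaction delay, and the waves they obtain are regular.

Chaos in car following has been reported from simulations, by Low and Addison [11] for a periodically perturbed platoon and by Safonov *et al.* [12] for a delayed model on a ring. There are also theorems on linear chaos for infinitely many vehicles [13], a phenomenon which has no counterpart in a finite platoon. We are not aware of an earlier proof of chaos for a finite platoon in an optimal velocity model.

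Our methods draw on several sources. Delay equations with nearly piecewise constant feedback were shown to be chaotic by an der Heiden and Walther [14]; their feedback is not monotone, whereas ours may be. The picture of a forced relaxation oscillator with a short, strongly expanding branch is due to Levi [15]. We construct orbits by stretching intervals, as in the theory of topological horseshoes [16]. The square-root singularity of our recursion resembles that of grazing impacts [17], and the counting argument of Section VI adapts the volume estimate behind Pesin's entropy formula [18].

### B. Our contributions

1. For every $0<a\tau\le1/e$, we prove that the MOVM with at least two identical followers has positive topological entropy, if the leader is sufficiently slow or sufficiently close to the maximal speed, and the optimal velocity function is sufficiently steep (Theorem 1).
2. In a joint limit of small delay, slow leader and steep optimal velocity function, we derive an explicit recursion for a platoon of any fixed length. Close to the limit, we prove that each follower after the first is a separate source of entropy (Theorem 2).
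3. For the limiting recursion, we prove that almost every orbit is exponentially unstable in each of these followers, and that the mean stop-and-go period grows without bound along the platoon (Theorem 3).

Section II describes the model, and Section III treats the first follower. Section IV proves chaos for two followers. Section V treats the small-delay regime, Section VI the merging of waves, and Section VII concludes.

## II. Models

In this section, we fix the model and the class of optimal velocity functions, and then rewrite the dynamics in terms of stopping points.

### A. The setting

A leader, indexed $0$, travels at constant speed $\dot x_0$ and is followed by $N$ identical vehicles. With headways $y_i=x_{i-1}-x_i$,

$$\ddot x_i(t)=a\big(V(y_i(t-\tau))-\dot x_i(t-\tau)\big),\qquad i=1,\dots,N. \tag{1}$$

In the variables $(y_i,\dot y_i)$, this is the MOVM of [1] with equal delays. The Optimal Velocity Function (OVF) $V:\mathbb R\to[0,V^{\max}]$ is assumed to be Lipschitz. Then (1) generates a continuous semiflow on $C([-\tau,0];\mathbb R^{2N})$ [19]. Its topological entropy on a compact forward-invariant set is understood in Bowen's sense: the exponential growth rate of the number of orbit segments that can be distinguished at a small fixed resolution.

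### B. Steep optimal velocity functions

We call $V$ *$\varepsilon$-steep*, with safety distance $y_m$, if

$$V(y)\le\varepsilon V^{\max}\ \text{ for } y\le y_m-\varepsilon\tau V^{\max},\qquad V(y)\ge(1-\varepsilon)V^{\max}\ \text{ for } y\ge y_m+\varepsilon\tau V^{\max}.$$

The main example is the Bando OVF used in [1],

$$V(y)=V_0\Big(\tanh\frac{y-y_m}{\tilde y}+\tanh\frac{y_m}{\tilde y}\Big),$$

extended by zero to $y<0$. For fixed $y_m$, $V^{\max}$, $\tau$ and $\varepsilon$, it is $\varepsilon$-steep when $\tilde y$ is small.

We measure time in units of $\tau$ and distance in units of $\tau V^{\max}$, after replacing $x_i$ by $x_i+iy_m$. Thus $y_i=0$ now means that the headway equals the safety distance. With $\alpha=a\tau$ and $\rho=\dot x_0/V^{\max}$, the model becomes

$$\ddot x_i(t)=\alpha\big(\sigma(y_i(t-1))-\dot x_i(t-1)\big),\qquad x_0(t)=\rho t, \tag{2}$$

where $0\le\sigma\le1$. Our standing assumption is

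$$0<\alpha\le 1/e,\qquad 0<\rho\le\alpha^2,\qquad V \text{ is $\varepsilon$-steep with } \varepsilon=\rho^2. \tag{3}$$

We consider *standing starts*: for $i\ge1$, $x_i(t)=c_i$ for $t\le1$, with $c_1=0$, and (2) holds for $t>1$.

### C. Stopping points

Let $\Gamma=1$ on $(-\infty,1]$ and $\Gamma'(t)=-\alpha\Gamma(t-1)$ for $t>1$. It is classical that $\Gamma>0$ when $\alpha\le1/e$ [20]. Indeed, choose $\mu>0$ with $\mu e^{-\mu}=\alpha$. Then $h(t)=e^{\mu t}\Gamma(t)$ satisfies $h(t)=1+\mu\int_{t-1}^t h$ for $t\ge1$, and so has no first zero.

Hence $\Gamma$ is nonincreasing, and $\Gamma'\le-\alpha\Gamma$ on $(1,\infty)$. Since $1-\Gamma(t)=\alpha\int_0^{t-1}\Gamma$ for $t\ge1$, we obtain

$$\int_0^\infty\Gamma=\frac1\alpha,\qquad \Gamma(r+1+s)\le e^{-\alpha s}\Gamma(r)\quad(r,s\ge0). \tag{4}$$

Put $z_i(t)=\sigma(y_i(t))$ for $t\ge0$ and $z_i(t)=0$ for $t<0$. Define

$$p_i(t)=c_i+\int_0^t z_i,\qquad b_i=p_i-x_i.$$

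We call $p_i$ the *stopping point* and $b_i$ the *braking distance*, since the vehicle would come to rest at $p_i(t)$ if $z_i$ vanished after time $t$. Integrating (2) gives the first identity below, and solving that linear equation gives the second:

$$\dot x_i(t+1)=\alpha\, b_i(t),\qquad b_i(t)=\int_0^\infty\Gamma(r)z_i(t-r)\,dr. \tag{5}$$

In particular, $0\le b_i\le1/\alpha$ and $0\le\dot x_i\le1$. Dropping the index, we have for $s\ge0$

$$x(T+s)=p(T)+\int_0^s\big(1-\Gamma(s-r)\big)z(T+r)\,dr-\int_0^\infty\Gamma(s+r)z(T-r)\,dr. \tag{6}$$

The last integral lies in $[0,b(T)]$. By (4) and (6),

$$x(T+1+s)\ge p(T)-e^{-\alpha s}b(T). \tag{7}$$

A vehicle is *idle* when $z\le\varepsilon$, *active* when $z\ge1-\varepsilon$, and *at rest* when $b\le\rho$. By steepness, it is idle whenever $y\le-\varepsilon$ and active whenever $y\ge\varepsilon$.

Fix $\nu>0$. If a vehicle has been idle for a time $\nu/\rho$ before $t$, then

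$$b(t)\le\frac{\varepsilon+e^{-\alpha(\nu/\rho-1)}}{\alpha}\le\frac{2\varepsilon}{\alpha}\le\rho. \tag{8}$$

This holds once $\rho$ is small in terms of $\nu$ alone, because $\alpha\ge\sqrt\rho$.

Finally, we set

$$S(s)=\int_0^s(1-\Gamma),\qquad X(s)=S(s)-S(s-1).$$

These are the displacements caused by taking $z=1$ on $[0,\infty)$ and on $[0,1]$, respectively. Both vanish for $s\le1$, and $X$ increases strictly from $0$ to $1$ on $[1,\infty)$.

## III. The first follower

We begin by showing that the first follower turns the steady motion of the leader into isolated hops of almost unit length.

**Lemma 1.** *Assume (3). For small $\rho$ there are times $0=T_0<T_1<\cdots$ such that vehicle 1 is idle on each $[T_k+2,T_{k+1}]$. With $P_k=p_1(T_k)$,*

$$\rho(T_{k+1}-T_k)=1+o(1),\qquad P_{k+1}-P_k=1+o(1),$$

$$x_1(T_k+s)=P_k+X(s)+o(1)\qquad(0\le s\le T_{k+1}-T_k).$$

*The errors tend to zero with $\rho$, uniformly in $k$, $s$, $\alpha$ and $V$.*

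*Proof.* Call $T$ a departure time if $|y_1(T)|\le\varepsilon$ and vehicle 1 is idle on $[T-1/(2\rho),T)$. Time $0$ is a departure time.

Let $T$ be any departure time. By (5) and (8), $\dot x_1\le2\varepsilon$ on $[T,T+1]$, so $\dot y_1\ge\rho/2$ there. The vehicle is therefore active on $[T+4\rho,T+1]$, and $\int_T^{T+1}(1-z_1)\le5\rho$. By (6),

$$y_1(T+s)\le\varepsilon+5\rho-\big(X(s)-\rho s\big)\qquad(s\ge1).$$

Fix $\theta\in(0,1/4)$. We claim that $X(s)-\rho s>7\rho$ on $[1+\theta,(1-\theta)/\rho]$ when $\rho$ is small. For $s\le3$, this follows from $X(1+\theta)=\alpha\theta^2/2$ and $\alpha\ge\sqrt\rho$. For $s\ge3$, we have $X(s)-\rho s\ge1-e^{-\alpha(s-2)}-\rho s$. The right side is concave, with endpoint values $1-e^{-\alpha}-3\rho$ and $\theta-o(1)$. This proves the claim, and so $y_1(T+s)<-\varepsilon$ on that interval.

Let $T'$ be the first time after $T+2$ at which $y_1=-\varepsilon$. The vehicle is idle from $T+1+\theta$ until $T'$. As $x_1\le p_1$ and $b_1(T)\le\rho$, it follows that

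$$y_1(t)\ge(\rho-\varepsilon)(t-T)-1-\theta-2\rho$$

during this period. Hence $1-\theta\le\rho(T'-T)\le1+\theta+o(1)$, and $T'$ is again a departure time. This defines the $T_k$.

Since $\theta$ was arbitrary, $z_1$ differs from the indicator of $[T,T+1]$ by $o(1)$ in $L^1[T,T']$. The remaining assertions follow from (6). ∎

## IV. Chaos with two followers

We now turn to the second follower, with $\alpha\in(0,1/e]$ fixed and $\rho\to0$. We show that it can respond to a hop of vehicle 1 by moving about one unit, or by moving more than three. Continuity then yields a horseshoe, without any need to describe the responses in between.

We write $x,p,b,y$ for the variables of vehicle 2. All estimates are uniform in $k$ and $V$. We repeatedly use the fact that $x_1(t)\le P_{k+1}$ for $t\le T_{k+1}$.

### A. Short and long hops

**Lemma 2.** *Fix $\delta>0$. For small $\rho$, the following hold.*

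*(a) If vehicle 2 is at rest at $T_k$ and $p(T_k)\ge P_{k+1}+\delta$, then it is at rest at $T_{k+1}$, and $p(T_{k+1})=p(T_k)+o(1)$.*

*(b) If $x(t_0)\ge P_{k+1}-3\rho$ and $p(t_0)\le P_{k+1}+\delta$ for some $t_0\in[T_k,T_{k+1}]$, then $p(T_{k+1})\le P_{k+1}+1+3\delta$.*

*(c) If $p(T_k)\ge P_k-2$ and $p(T_{k+1})>P_{k+1}+1+3\delta$, then vehicle 2 is at rest at $T_{k+1}$.*

*Proof.* (a) We have $y\le-\delta+\rho<-\varepsilon$ on $[T_k,T_{k+1}]$. The vehicle is idle there, and (8) applies.

(b) We may assume that $p(t^*)=P_{k+1}+\delta$ for some $t^*\in[t_0,T_{k+1}]$. Then $b(t^*)\le\delta+3\rho$, and (7) gives

$$x(t^*+1+\delta)\ge P_{k+1}+\delta-e^{-\alpha\delta}(\delta+3\rho)>P_{k+1}+\varepsilon.$$

So the vehicle is idle from $t^*+1+\delta$ until $T_{k+1}$. Hence $p(T_{k+1})\le P_{k+1}+1+2\delta+2\rho$.

(c) Consider the interval $[T_k+1/(4\rho),T_k+1/(2\rho)]$. On it, $x_1\ge P_{k+1}-2\rho$ by Lemma 1 and (8). If $y>\varepsilon$ throughout, then at its right end

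$$x\ge P_k-2+\frac{1-\varepsilon}{4\rho}-\frac1\alpha>P_{k+1}\ge x_1,$$

which is a contradiction. So the interval contains a time $t_0$ with $x(t_0)\ge P_{k+1}-3\rho$. By (b), $p(t_0)>P_{k+1}+\delta$. By (7),

$$x(t_0+2)\ge(1-e^{-\alpha})p(t_0)+e^{-\alpha}x(t_0)>P_{k+1}+\varepsilon.$$

The vehicle is thus idle on $[t_0+2,T_{k+1}]$, and (8) applies. ∎

**Lemma 3.** *There is $\gamma=\gamma(\alpha)\in(0,1/2)$ with the following property. Fix $d\in(0,\gamma]$. If vehicle 2 is at rest at $T_k$ and $p(T_k)=P_k+d+o(1)$, then $p(T_{k+1})\ge P_k+3+\gamma$ for small $\rho$.*

*Proof.* For $0\le d<1$, define $s_d\ge1$ by $X(s_d)=d$, and put

$$Y_d(s)=X(s_d+s)-d-S(s).$$

From $1-\Gamma(t)=\alpha\int_0^{t-1}\Gamma$ we obtain

$$\alpha(t-1)-\tfrac12\alpha^2(t-2)_+^2\le1-\Gamma(t)\le\alpha(t-1)\qquad(t\ge1).$$

Therefore, for $1\le s\le3$,

$$Y_0(s)=S(s+1)-2S(s)\ge\alpha\Big(\frac{s^2}{2}-(s-1)^2-\frac{\alpha(s-1)^3}{6}\Big).$$

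The bracket is concave. It equals $1/2$ at $s=1$ and $1/2-4\alpha/3$ at $s=3$. Both values are positive, since $1/e<3/8$.

By continuity, there is $\gamma\in(0,1/2)$ such that $Y_d>0$ on $[1,3+\gamma]$ for all $d\le\gamma$. Also $Y_d>0$ on $(0,1]$, where $S$ vanishes.

Fix a small $\theta>0$. By Lemma 1, vehicle 2 is idle on $[T_k,T_k+s_d-\theta]$ for small $\rho$. Since $z\le1$ and $\theta$ is arbitrary, (6) gives

$$x(T_k+s_d+s)\le P_k+d+S(s)+o(1)\qquad(0\le s\le3+\gamma).$$

Hence $y(T_k+s_d+s)\ge Y_d(s)-o(1)$, and the vehicle is active for $\theta\le s\le3+\gamma$. It follows that $p(T_{k+1})\ge P_k+d+3+\gamma-o(1)$. ∎

### B. The horseshoe

Put $\eta=\gamma/4$, and define

$$J_k=[P_k+2\eta,\;P_{k+1}+\eta],\qquad J_k^+=[P_k+\eta,\;P_{k+1}+2\eta].$$

The intervals $J_k$ are disjoint, with gaps of length $\eta$. The next result says that the second follower can advance by two or by three of them, in any prescribed order.

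**Proposition 1.** *Let $\rho$ be small. For every sequence $0=k_0<k_1<\cdots$ with $k_{j+1}-k_j\in\{2,3\}$, one can choose $c_2\in J_0$ so that vehicle 2 is at rest at every $T_{k_j}$, with $p(T_{k_j})\in J_{k_j}$. If two sequences agree up to $k_j$ and differ at the next term, the corresponding headways $y(T_{k_j+2})$ differ by at least $\eta/2$.*

*Proof.* The times $T_k$ do not depend on $c_2$, and $p(T_k)$ depends continuously on $c_2$. Recall that if the image of a compact interval under a continuous function contains a compact interval $J$, then some compact subinterval is mapped exactly onto $J$.

Say that a compact interval $I$ of values of $c_2$ *covers* $J_k$ if vehicle 2 is at rest at $T_k$ for all $c_2\in I$, and $p(T_k)$ maps $I$ onto $J_k$. The interval $J_0$ covers $J_0$. Suppose that $I$ covers $J_k$. We find subintervals covering $J_{k+2}$ and $J_{k+3}$, using Lemma 2 with $\delta=\eta/4$.

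*Step 1: advancing by two.* At a point of $I$ where $p(T_k)=P_k+2\eta$, Lemma 3 gives $p(T_{k+1})>P_{k+3}+2\eta$. At a point where $p(T_k)=P_{k+1}$, Lemma 2(b) gives $p(T_{k+1})<P_{k+2}+\eta$. So $p(T_{k+1})$ maps some subinterval $I_2$ onto $J_{k+2}^+$.

On $I_2$, the vehicle is at rest at $T_{k+1}$ by Lemma 2(c). By Lemma 2(a), it is still at rest at $T_{k+2}$, and $p$ has changed by $o(1)$. Hence a subinterval of $I_2$ covers $J_{k+2}$.

*Step 2: advancing by three.* By Step 1, $p(T_{k+2})<P_{k+3}$ at some point of $I$. At a point where $p(T_k)=P_{k+1}+\eta$, Lemma 2(a) followed by Lemma 3 gives $p(T_{k+2})>P_{k+4}+2\eta$. So $p(T_{k+2})$ maps some subinterval $I_3$ onto $J_{k+3}^+$.

On $I_3$, we have $p(T_{k+1})\ge P_k\ge P_{k+1}-2$, so the vehicle is at rest at $T_{k+2}$ by Lemma 2(c). By Lemma 2(a), a subinterval of $I_3$ covers $J_{k+3}$.

*Step 3: iteration.* Each sequence $(k_j)$ now determines nested compact intervals, and we take $c_2$ in their intersection. After an advance by two from $k$, we have $x(T_{k+2})\le P_{k+3}+\eta$. After an advance by three, we have

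$$x(T_{k+2})=p(T_{k+3})+o(1)\ge P_{k+3}+2\eta-o(1).$$

This proves the last assertion. ∎

We can now state the main result, in the original units.

**Theorem 1.** *Let $0<a\tau\le1/e$ and $N\ge2$. There are constants $\rho_0=\rho_0(a\tau)>0$ and $B=B(a\tau,N)$ with the following property. Suppose that*

$$\dot x_0=\rho V^{\max}\quad\text{or}\quad\dot x_0=(1-\rho)V^{\max},\qquad 0<\rho\le\rho_0,$$

*and that $V$ is $\rho^2$-steep. Then the MOVM has a compact forward-invariant set $\Lambda$ on which its topological entropy is at least $\rho/(4\tau)$. On $\Lambda$, all speeds lie in $[0,V^{\max}]$ and $|y_i-y_m|\le B\tau V^{\max}$. In particular, there are no collisions if $y_m>B\tau V^{\max}$.*

*Proof.* In scaled variables, the substitution $x_i\mapsto t-x_i$ replaces $\rho$ by $1-\rho$ and $\sigma(y)$ by $1-\sigma(-y)$. It preserves steepness, so it suffices to treat the slow leader.

Take the solutions of Proposition 1, with $c_i=c_2$ for $i>2$. Their speeds lie in $[0,1]$ by (5). Let $B_i=\sup_{t\ge0}|x_i(t)-\rho t|$, so that $B_0=0$. If $p_i-\rho t>B_{i-1}+1+1/\alpha$, then vehicle $i$ is idle and $p_i-\rho t$ decreases. If $p_i-\rho t<-B_{i-1}-1$, then it is active and $p_i-\rho t$ increases. Since $|c_i|\le2$, we obtain $B_i\le B_{i-1}+1+2/\alpha$, which bounds the headways.

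The accelerations are also bounded. By the Arzelà–Ascoli theorem, the closure $\Lambda$ of the union of these orbits is compact, and it is forward invariant.

Let $w_n$ be the number of words in the letters $2$ and $3$ whose sum is $n$. Then $w_n=w_{n-2}+w_{n-3}$, so $w_n^{1/n}$ tends to the real root $\vartheta=1.3247\ldots$ of $\vartheta^3=\vartheta+1$. Proposition 1 provides $w_n$ orbits that are pairwise $\eta/2$-separated by time $T_n\le(1+o(1))n/\rho$. As $\ln\vartheta>1/4$, the entropy is at least $\rho/4$ per unit of scaled time when $\rho$ is small. ∎

### C. Discussion

1. The delay is essential. For $\tau=0$, each headway obeys a damped oscillator equation, forced by the preceding headway. If $V$ is monotone with positive slope at the equilibrium, the standard energy argument shows, one vehicle after another, that every solution tends to uniform flow. Theorem 1, in contrast, allows an arbitrarily small positive delay.

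2. For a slow leader, the chaotic motion is that of a creeping queue. For a leader close to the maximal speed, it is the mirror image: free cruising, interrupted by short episodes of braking at irregular times.

3. The vehicles need not be exactly identical. Suppose that vehicle $i$ has its own $a_i$ and $\tau_i$ in (1), with $a_i\tau_i\le1/e$. Its position then satisfies the second identity of (5) with another kernel $\Gamma_i$, and replacing $\Gamma_i$ by $\Gamma$ changes that position by at most $\|\Gamma_i-\Gamma\|_{L^1}$. Our estimates use only (5) and the rules for being idle and active. Hence, for a $\rho^2/2$-steep OVF, the construction persists when all $(a_i,\tau_i)$ are close enough to $(a,\tau)$.

## V. The small-delay regime

Theorem 1 says nothing about the dynamics of later vehicles, or about typical initial positions. To address both, we let $\alpha\to0$ under (3), which also makes the leader slow and the OVF steep. In this section, $o(1)$ refers to this limit and is uniform in $\rho$ and $V$.

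### A. The response to one hop

Let $C\ge2$. We say that a vehicle *hops with constant $C$* if there are times $0\le T_0<T_1<\cdots$ such that it is idle outside the windows $[T_k,T_k+C]$, and its stopping points $P_k=p(T_k)$ satisfy

$$T_0\le\frac C\rho,\qquad\frac1{C\rho}\le T_{k+1}-T_k\le\frac C\rho,\qquad\frac12\le P_{k+1}-P_k\le C.$$

We use the same term for a finite initial sequence of hops. By Lemma 1, vehicle 1 hops with constant $2$.

For $q>0$, define

$$G(q)=1+\sqrt{q^2+2q},\qquad D(q)=q+G(q). \tag{9}$$

Then $D=D(q)$ is the larger root of $(D-1)^2=2qD$, and $q+1<G(q)<q+2$.

**Lemma 4.** *Fix $C\ge2$ and $\delta>0$. Suppose that vehicle $i-1$ hops with constant $C$ up to time $T_{k+1}$, and that vehicle $i$ is at rest at $T_k$ with $p_i(T_k)=Q$. For small $\alpha$, the following hold.*

*(a) If $Q\ge P_{k+1}+\delta$, then vehicle $i$ is idle on $[T_k,T_{k+1}]$, and $p_i(T_{k+1})=Q+o(1)$.*

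*(b) If $P_k+\delta\le Q\le P_{k+1}-\delta$, then vehicle $i$ is idle on $[T_k,T_{k+1}]$ outside one window $[t_0,t_0+2C+3]$, where $0\le t_0-T_k=O(1/\alpha)$. With $q=P_{k+1}-Q$,*

$$p_i(T_{k+1})=Q+D(q)+o(1)=P_{k+1}+G(q)+o(1).$$

*In both cases, vehicle $i$ is at rest at $T_{k+1}$. The estimates depend only on $C$ and $\delta$.*

*Proof.* Part (a) is proved as in Lemma 2(a). For (b), write $y=y_i$ and $u=p_{i-1}-p_i$. By (5),

$$\dot y(t+1)=\alpha\big(u(t)-y(t)\big). \tag{10}$$

By (8), $b_{i-1}\le C+1$ on $[T_k-1,T_{k+1}]$. Hence

$$\dot y\le(C+1)\alpha\quad\text{on }[T_k,T_{k+1}]. \tag{11}$$

Let $t_0$ be the first time after $T_k$ at which $y=-\varepsilon$. Since $y(T_k)\le-\delta+\rho$, (11) gives $t_0\ge T_k+C+1$. Until $\min(t_0,T_{k+1})$ we have $x_i\le Q+C\rho$, whereas (7) gives

$$x_{i-1}(T_k+C+1+s)\ge P_{k+1}-C\rho-(C+1)e^{-\alpha s}.$$

Therefore $t_0-T_k=O(1/\alpha)=o(1/\rho)$.

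Put $Z(r)=p_i(t_0+r)-p_i(t_0)$. The preceding vehicle is idle from $t_0-1$ until $T_{k+1}$, so in that period

$$u(t_0+r)=q-Z(r)+o(1).$$

Both braking distances are bounded in terms of $C$ on $[t_0-2,t_0+2C+3]$. By (5), $y(t_0+r)=O(\alpha)$ for $-1\le r\le2C+3$. Integrating (10), and using $\varepsilon/\alpha\to0$, we find

$$\frac{y(t_0+s)}{\alpha}=qs-\int_0^{(s-1)_+}Z(r)\,dr+o(1)\qquad(0\le s\le2C+3). \tag{12}$$

The function $W(s)=qs-\frac12(s-1)_+^2$ is positive on $(0,D)$ and negative beyond $D=D(q)\le2C+2$. Since $Z(r)\le r$, the left side of (12) is at least $W(s)-o(1)$. The vehicle is thus active for all $s\in[0,D]$ outside a set of length $o(1)$. So $Z(r)=r+o(1)$ on $[0,D]$.

Substituting this into (12) gives $y(t_0+s)/\alpha=W(s)+o(1)$ on $[0,D+1]$. Hence $y(t_0+s)<-\varepsilon$ for $D+o(1)\le s\le D+1$, and $Z(D+1)=D+o(1)$. These estimates are uniform for $q\in[\delta,C]$.

It remains to exclude a second departure. On $[t_0+D,T_{k+1}]$, we have $u\le q-D+o(1)\le-1/2$. Suppose that $t\le T_{k+1}$ is the first time after $t_0+D+1$ with $y(t)=-\varepsilon$. Then $\dot y(t)\ge0$. But (11) gives $y(t-1)\ge-o(1)$, so (10) gives $\dot y(t)<0$. This contradiction shows that the vehicle stays idle, and (8) shows that it is at rest at $T_{k+1}$. ∎

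Lemma 4 can be iterated along the platoon. Suppose that $c_{i-1}+\delta\le c_i\le c_{i-1}+C$. Then vehicle $i$ is idle until $T_0$, and is at rest at $T_0$ with $p_i(T_0)=c_i+o(1)$.

As long as (a) or (b) applies at each step, *vehicle $i$ hops with a constant $C'$ that depends only on $C$*. Indeed, its hops have lengths in $[1/2,2C+3]$ and begin at least $1/(2C\rho)$ apart. Before each of them, it sits out at most $2C+6$ hops of its predecessor.

### B. The limiting recursion

Given $0=c_1<c_2<\dots<c_N$, define points $Q^i_k$ by $Q^1_k=k$ and, for $i\ge2$,

$$Q^i_0=c_i,\qquad Q^i_{k+1}=Q^i_k+D(q^i_k),\qquad q^i_k=\min\{Q^{i-1}_j-Q^i_k:\ Q^{i-1}_j>Q^i_k\}. \tag{13}$$

For the second follower, this is the interval map

$$q\mapsto-\sqrt{q^2+2q}\pmod 1.$$

Call $c=(c_2,\dots,c_N)$ *generic* if no $Q^i_k$ equals any $Q^{i-1}_j$. For fixed $c_2,\dots,c_{i-1}$, each $Q^i_k$ is a strictly monotone function of $c_i$ on each of countably many intervals. Only countably many values of $c_i$ are therefore excluded, and almost every $c$ is generic.

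**Theorem 2.** *Fix $N\ge2$ and assume (3).*

*(a) Let $c$ be generic and $n\ge1$. For small $\alpha$, every follower makes at least $n$ hops in the above sense. As $\alpha\to0$, the stopping points $P_0,\dots,P_n$ of vehicle $i$ converge to $Q^i_0,\dots,Q^i_n$, uniformly in $\rho$ and $V$.*

*(b) There are positive constants $\alpha_N$, $C_i$, $M_i$ and $\zeta_i$, with $C_1=2$, such that the following holds for $\alpha\le\alpha_N$ and $2\le i\le N$. Let $c_2,\dots,c_{i-1}$ be any positions for which vehicle $i-1$ hops forever with constant $C_{i-1}$. Then there is a family of positions $c_i$, indexed by $\{0,1\}^{\mathbb N}$, for each of which vehicle $i$ hops forever with constant $C_i$. If two indices differ within their first $n$ terms, the corresponding positions $x_i$ differ by at least $\zeta_i/4$ at some time not exceeding $M_in/\rho$.*

The hypothesis of (b) holds for $i=2$ by Lemma 1, and its conclusion supplies the hypothesis for $i+1$. Thus, at fixed parameter values, each of the vehicles $2,\dots,N$ has exponentially many distinguishable motions even after the motion of all vehicles ahead has been fixed in this way.

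*Proof.* (a) We use induction on $i$, for all $n$ at once. Lemma 1 gives the case $i=1$. The first $n+1$ hops of vehicle $i$ in (13) involve finitely many points $Q^{i-1}_j$. By genericity, these stay a positive distance from $Q^i_0,\dots,Q^i_{n+1}$. Take $\delta$ smaller than half that distance, and take $C\ge c_i-c_{i-1}$. The assertion follows from finitely many applications of Lemma 4 and the continuity of $D$.

(b) Let $C=C_{i-1}$ and $C_i=C'$, and let $T_k,P_k$ refer to vehicle $i-1$. On $(0,C]$,

$$G'(q)=\frac{q+1}{\sqrt{q^2+2q}}\ge\max\Big(\lambda,\frac1{\sqrt{2q}}\Big),\qquad\lambda=G'(C)>1.$$

Choose $\kappa\in(0,1/2)$ with $\lambda(1-\kappa)\ge1+2\kappa$. Then choose $\zeta=\zeta_i\in(0,1/4)$ with $\kappa/(2\sqrt{2\zeta})\ge2$, and put $\delta=\kappa\zeta/16$.

Let $I$ be a compact interval of values of $c_i$. Call $(I,k)$ *admissible* if, for every $c_i\in I$, Lemma 4 with $\delta/2$ has applied at all steps before $k$, and the image $J$ of $I$ under $p_i(T_k)$ lies in $[P_k+1/2,P_k+C+3]$. There is an admissible pair $(I,0)$ with $I\subset[c_{i-1}+1,c_{i-1}+2]$ and $|J|=\zeta/4$.

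Let $(I,k)$ be admissible, with $\zeta/4\le|J|\le\zeta$. Remove from $J$ the open $\delta$-neighborhoods of the points $P_j$, at most one of which meets $J$. We select one of the remaining components, $J'$, as follows.

- If a component has length at least $(1-\kappa)|J|$, select it. The map of Lemma 4(b), without its error term, stretches it to length at least $(1+2\kappa)|J|$.
- Otherwise there are two components, and we select the left one. Its length is at least $\kappa|J|-2\delta\ge\kappa|J|/2$, and $q\le\zeta$ on it. It is therefore stretched to length at least $2|J|$.

In either case, $J'\subset[P_j+\delta,P_{j+1}-\delta]$ for some $j$ with $k\le j\le k+2C+6$. Take a subinterval $I'\subset I$ that is mapped onto $J'$. Apply Lemma 4(a) at steps $k,\dots,j-1$, and Lemma 4(b) at step $j$. Then $(I',j+1)$ is admissible, and its image has length at least

$$(1+2\kappa)|J|-o(1)\ge(1+\kappa)|J|.$$

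After a bounded number of such rounds, which take a time at most $M_i/\rho$, the image has length at least $\zeta$. We then choose two subintervals whose images have length $\zeta/4$ and are at least $\zeta/2$ apart. Both are admissible, so the construction can be repeated on each.

Every binary sequence thus determines nested compact intervals, and we take $c_i$ in their intersection. At each branching the vehicle is at rest, so its positions on the two branches differ by at least $\zeta/2-\rho\ge\zeta/4$. Since $N$ is finite, a single $\alpha_N$ suffices for all $i$. ∎

## VI. Sensitivity and the merging of waves

Having derived the recursion (13), we now study its typical orbits. The idea is that an expanding map can keep only a small set of initial points on each itinerary. A typical vehicle therefore needs many possible itineraries, and these exist only if it often sits out a hop of its predecessor.

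We first compute the expansion. From $q=(D-1)^2/(2D)$, we find that a hop of length $D$ multiplies a small displacement of the vehicle by a factor of modulus

$$G'(q)=\frac{D^2+1}{D^2-1}\ge\exp\big(2/D^2\big). \tag{14}$$

Since $D(q)<2q+2$, the hops of vehicle $i$ have length at most $3\cdot2^{i-1}-2$, which is less than $K_i:=2^{i+1}$. Let $n_i(R)$ be the number of points $Q^i_k$ in $[0,R]$.

**Theorem 3.** *Consider the recursion (13), and let $2\le i\le N$.*

*(a) For every generic $c$, we have $|\partial Q^i_k/\partial c_i|\ge\exp(2k/K_i^2)$ for all $k$.*

*(b) For Lebesgue almost every $c$,*

$$\limsup_{R\to\infty}\frac{n_i(R)}{n_{i-1}(R)}<1,\qquad\liminf_{R\to\infty}\frac{R}{n_i(R)}\ge\sqrt{\frac{i}{1+3\ln i}}.$$

*Proof.* Part (a) follows from (14) and the chain rule. We prove (b) in three steps.

*Step 1: counting itineraries.* Fix $c_2,\dots,c_{i-1}$. For $l\ge1$, let $j_l$ be the least $j$ with $Q^{i-1}_j>Q^i_{l-1}$. Since $G>0$, we have $1\le j_1<j_2<\cdots$. Hence there are at most $\binom nm$ itineraries $(j_1,\dots,j_m)$ with $j_m=n$.

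The values of $c_i$ with a given itinerary form an interval. On it, $Q^i_m$ is monotone and takes values in an interval of length at most $K_i$. By Markov's inequality, the subset on which

$$|\partial Q^i_m/\partial c_i|>n^3\binom nm$$

has measure at most $K_i\big/\big(n^3\binom nm\big)$. The sum of these bounds over all itineraries and all $m\le n$ is at most $K_i\sum_n n^{-2}$.

Let $D_1,D_2,\dots$ be the hop lengths of vehicle $i$. By (14) and the Borel–Cantelli lemma, for almost every $c_i$ and all large $m$,

$$\sum_{l=1}^m\frac{2}{D_l^2}\le3\ln j_m+\ln\binom{j_m}{m}. \tag{15}$$

By Fubini's theorem, (15) holds for all $i$ simultaneously, for almost every $c$. Fix such a $c$.

*Step 2: densities of stopping points.* Take $m=n_i(R)$. Then $m\le j_m\le n_{i-1}(R)\le R+1$ and $\sum_{l\le m}D_l\le R+K_i$. By convexity, the left side of (15) is at least $2m^3/(R+K_i)^2$.

Let $R\to\infty$ along any sequence on which all the ratios $n_i(R)/R$ converge, say to $f_i$. Then $f_1=1$ and $1/K_i\le f_i\le f_{i-1}$. Put $\Delta_i=f_{i-1}-f_i$. Dividing (15) by $R$ and using $\binom nd\le(en/d)^d$ gives

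$$2f_i^3\le\Delta_i\ln(e/\Delta_i). \tag{16}$$

The right side is at most $2\sqrt{\Delta_i}$. Hence $\Delta_i\ge f_i^6\ge K_i^{-6}$, which proves the first inequality in (b).

*Step 3: growth along the platoon.* Put $L_i=1/f_i$. Inserting $\Delta_i\ge f_i^6$ into the logarithm in (16), we obtain

$$\Delta_i\ge\frac{2f_i^3}{1+6\ln L_i}.$$

If $f_{i-1}\le2f_i$, then

$$L_i^2-L_{i-1}^2=\frac{\Delta_i(f_{i-1}+f_i)}{f_i^2f_{i-1}^2}\ge\frac{3\Delta_i}{4f_i^3}.$$

Otherwise $L_i\ge2L_{i-1}$, and $L_i^2-L_{i-1}^2\ge3$. In both cases,

$$L_i^2-L_{i-1}^2\ge\frac{1}{1+6\ln L_i}.$$

Since $L_1=1$ and the $L_i$ increase, summation gives $L_i^2\ge i/(1+6\ln L_i)$. If $L_i\le\sqrt i$, this yields $L_i^2\ge i/(1+3\ln i)$. If $L_i>\sqrt i$, that bound is immediate. ∎

Three comments help to interpret this result.

1. All vehicles have the same mean speed, so $R/n_i(R)$ is also the mean stop-and-go period of vehicle $i$, relative to that of vehicle 1. Each vehicle removes a positive fraction of the waves that reach it, and the period tends to infinity along the platoon.

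2. The words "almost every" are needed. Since $D(1/4)=2$, the choice $c_2=3/4$ and $c_i=c_{i-1}+7/4$ for $i\ge3$ gives $Q^i_k=c_i+2k$ for all $i\ge2$. This is a periodic congestion wave that travels back unchanged. By Theorem 3, it is unstable and exceptional.

3. By Theorem 2(a), these statements describe the stopping points of the MOVM when one first lets $\alpha\to0$ under (3), and then lets $R\to\infty$. We do not claim that the two limits can be exchanged.

## VII. Concluding Remarks

We have shown that limit cycles do not exhaust the behavior of the MOVM beyond its stability boundary. For every $0<a\tau\le1/e$, two identical followers suffice for chaos, provided that the OVF is sufficiently steep and the leader is sufficiently slow or sufficiently close to the maximal speed.

In the small-delay limit (3), generic standing starts are governed by the explicit recursion (13). For this recursion, sensitive dependence is typical. It forces stop-and-go waves to merge, so that their mean period grows without bound along the platoon.

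### Avenues for further research

The chaotic sets that we construct at fixed parameter values need not be attracting. It remains open whether the MOVM has a strange attractor for a set of parameters of positive measure. Our argument also leaves open the cases of moderate OVF slopes and intermediate leader speeds.

For the recursion (13), the typical mean hop length of vehicle $i$ lies between $\sqrt{i/(1+3\ln i)}$ and $2^{i+1}$. Finding its true order would give a quantitative law for the coarsening of stop-and-go traffic in this regime.
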